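# The Critical Link Speed for Circuit-Based Coflows to Match Packet Response Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Coflows in general networks have been studied in two models. A circuit occupies all edges of its path at once, at a bandwidth that may vary over time. A packet crosses one edge at a time and may wait in between. We ask how much faster the links must be for circuits to achieve the response times of packets, up to a constant factor.

For paths of at most $D$ edges, we show that the critical speed is exactly
$$a_D=\inf_{y>1}\frac{(y+D-1)\ln y}{y-1}=\ln D+\ln\ln D+1+o(1).$$
At speed $(1+\epsilon)a_D$, any packet schedule can be converted offline into a circuit schedule that multiplies each response time by at most $1+1/\epsilon$. At any speed below $a_D$, the ratio of the optimal total weighted response times is unbounded, even if the circuits may choose their paths.

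The same threshold is attained online. Suppose that paths are given, sizes are known on release, the last flow of each coflow is announced as such, and each coflow uses at most $k$ distinct edges. We give a circuit algorithm of speed $(1+\epsilon)a_k$ that is $O_\epsilon(1)$-competitive against the offline packet optimum. Finally, for total weighted completion time with no extra speed and no bound on path length, the worst-case ratio of circuits to packets is exactly $\mathbf e\approx2.718$.

## 1 Introduction

A *coflow* is a set of data transfers that is complete only when all of them are [7]. Jahanjou, Kantor and Rajaraman [17] gave approximation algorithms for scheduling coflows over general networks in two models.

- **Circuit-based coflows.** A flow receives the same bandwidth on every edge of its path at each moment.
- **Packet-based coflows.** A flow is a packet, which can be queued at intermediate nodes.

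They describe the second model as a discrete version of the first and treat each separately. We compare the two models on the same input. For makespan without release times, queues give no advantage: circuits can finish in time equal to the congestion, which is also a lower bound for packets. For response times, the objective that [17] proposes for future work, the situation is different.

Consider the path $x\to y\to z$ with unit capacities. Urgent one-hop flows fill the edge $xy$ during odd hours and the edge $yz$ during even hours. Bulk traffic from $x$ to $z$ arrives at average rate $1/2$. Bulk packets can cross $xy$ in an even hour, wait at $y$, and cross $yz$ in the next hour. A bulk circuit always finds one of its edges full. If the urgent flows can wait only a tiny fraction of an hour, circuits need links about $3/2$ times as fast.

We determine the worst case of this effect for every path length. The models come first, followed by the results and earlier work.

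### 1.1 Models and Notation

The network is a directed graph $G=(V,E)$ with capacities $c(e)>0$. There are finitely many flows. Flow $f$ has a size $\sigma_f>0$, a release time $r_f\ge0$ and a simple path $P_f$. Paths are given unless stated otherwise.

The flows are partitioned into coflows. Coflow $j$ has a weight $\omega_j>0$. Its release time $r_j$ is that of its first flow, and its completion time $C_j$ is the time at which all its flows are complete. Its *response time* is $R_j=C_j-r_j$. The objectives are $\sum_j\omega_jR_j$ and $\sum_j\omega_jC_j$.

**Circuits.** A circuit schedule of *speed* $s$ gives each flow a bandwidth $b_f(t)\ge0$ that vanishes before $r_f$. It must satisfy
$$\sum_{f:\,e\in P_f}b_f(t)\le s\,c(e)\qquad\text{for all } e,t.$$
A flow completes when the integral of its bandwidth reaches $\sigma_f$.

**Packets.** Sizes and capacities equal 1, and release times are integers. In each unit step a packet either waits or crosses its next edge. An edge carries at most one packet per step. Packet schedules never receive extra speed.

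**Buffered schedules.** Our upper bounds hold against a relaxation of the packet model, with arbitrary sizes and capacities. A *buffered schedule* has a separate rate $b_{fe}(t)\ge0$ for each flow $f$ and edge $e\in P_f$. This rate vanishes before $r_f$ and has integral $\sigma_f$, and $\sum_fb_{fe}(t)\le c(e)$. A flow completes when all its edges have served it. Packet schedules and speed-1 circuit schedules are both buffered schedules. Our lower bounds use actual packet schedules.

**The constant.** For $y>1$, define
$$A_D(y)=\frac{(y+D-1)\ln y}{y-1},\qquad a_D=\inf_{y>1}A_D(y).$$
Then $A_D(y)\to D$ as $y\to1$, and
$$A_D'(y)=\frac{(y-1)^2-D(y\ln y-y+1)}{y(y-1)^2}.\tag{1}$$
The inequality $\ln y>2(y-1)/(y+1)$ gives $a_1=1$ and $a_2=2$. It also shows that (1) is negative on $(1,D-1]$. So for $D\ge3$ we have $a_D<D$, and the infimum is attained at a stationary point $y\ge D-1$. In that range,
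$$A_D(y)\ge\ln y+\frac{D\ln(D-1)}{y}\ge\ln\big(D\ln(D-1)\big)+1.$$
Together with the choice $y=D\ln D$, this gives $a_D=\ln D+\ln\ln D+1+o(1)$.

### 1.2 Our Results and Techniques

- **Above the threshold (Theorem 3).** On paths of at most $D$ edges, circuits of speed $(1+\epsilon)a_D$ can match every response time of a buffered schedule within a factor $1+1/\epsilon$. At speed $2a_D-1$, no flow needs to be delayed at all.
- **Online (Theorem 4).** Suppose that each coflow uses at most $k$ distinct edges, flows reveal their sizes and paths on release, and the last flow of a coflow is announced. Then speed $(1+\epsilon)a_k$ suffices to be $O_\epsilon(1)$-competitive for total weighted response time against buffered schedules. For coflows with a single flow, $k=D$.
- **Below the threshold (Theorem 7).** At every speed below $a_D$, circuits lose an unbounded factor against packets, even offline and with one packet per coflow. Hence neither $(1+\epsilon)a_D$ nor $(1+\epsilon)a_k$ can be lowered by more than the factor $1+\epsilon$.
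- **Completion times (Theorem 8).** At speed 1, and over all path lengths, the worst-case ratio of circuits to packets for total weighted completion time is $\mathbf e$.

| $D$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $a_D$ | 1 | 2 | 2.746 | 3.219 | 4.560 | 7.459 |

*Table 1: The critical speed for paths of at most $D$ edges, rounded.*

All the response time results are proved through time-dependent edge prices. A circuit pays the prices of its edges at a common moment, whereas a packet may visit each edge when it is cheap. For the upper bounds, we raise the prices so that this freedom gains nothing. The rising sun lemma bounds the cost of doing so. For the lower bound, the price of each edge follows a martingale across time scales. We couple these martingales so that the prices along every path always sum to at least 1.

### 1.3 Previous Work

**Coflows.** For weighted completion time, [17] gives constant-factor approximations for packets, and for circuits with given paths. Chowdhury et al. [6] improve the latter factor to $2+\epsilon$. These guarantees are relative to the optimum of the same model.

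**Buffered and bufferless routing.** The closest earlier comparison is by Adler, Rosenberg, Sitaraman and Unger [2]. On a line, they show that buffers can increase the number of messages meeting their deadlines by a logarithmic factor, and by no more. Adler et al. [1] study the problem on trees and meshes. For the makespan of multicommodity flows with transit times, storage is worth a factor of exactly 2 in the worst case [14, 15]. Chuang et al. [9] show that a crossbar switch with input and output queues can mimic an output-queued switch with speedup 2. To our knowledge, the threshold for general networks as a function of path length has not been determined before.

**Online rate allocation.** Circuit scheduling is closely related to polytope scheduling, introduced by Im, Kulkarni and Munagala [16]. Dinitz and Moseley [10] obtain constant competitiveness for weighted response time at speed $2+\epsilon$ when jobs are edges of a graph.

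For jobs that use at most $k$ resources, Jäger, Lindermayr and Zondervan [18] obtain ratio $O(1/\epsilon^2)$ at speed $(1+\epsilon)k$, and ratio 4 at speed $O(\log k)$. They also prove that speed $\Omega(\sqrt{\log m})$ is necessary with $m$ resources. Their benchmark is the best speed-1 rate allocation. Theorem 4 has a stronger benchmark, for which its speed is optimal, and $a_k<k$ for all $k\ge3$. On the other hand, their algorithms do not need to know sizes and have far smaller ratios. Like these works, our online analysis is a price argument in the tradition of dual fitting [3].

**Sums of dependent variables.** The constant $a_D$ is known in statistics. Vovk and Wang [21] show that it is the least factor that turns the harmonic mean of $D$ arbitrarily dependent p-values into a p-value. Lemma 6 is the extremal coupling behind their result, and it rests on a theorem of Wang and Wang [22]. The trimming step in Lemma 2 is a form of the quantile inequalities in [11, 12]. The random walk in §3 is Moran's model [19]. What we add is the connection to scheduling, the online algorithm, and the network that realizes the coupling across time scales.

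We prove the upper bounds in §2 and the lower bound in §3. Completion times are treated in §4, and §5 lists open problems.

## 2 Circuits above the critical speed

After two lemmas, we treat the offline problem in §2.1 and the online problem in §2.2.

### Two lemmas

Let $A$ be a finite union of bounded intervals, and let $0<x<1$. Define
$$A^+(x)=\{u:\ |A\cap[u,v]|>x(v-u)\text{ for some }v>u\}.$$
Define $A^-(x)$ in the same way, using intervals that end at $u$. Both sets contain the interior of $A$. The first lemma is classical.

**Lemma 1** (Riesz [20]). *Each of $A^+(x)$ and $A^-(x)$ has measure at most $|A|/x$.*

*Proof.* Let $g(t)=|A\cap(-\infty,t]|-xt$. Then $A^+(x)$ is the bounded open set of points $u$ with $g(v)>g(u)$ for some $v>u$. By the rising sun lemma, each of its components $(\alpha,\beta)$ satisfies $g(\alpha)\le g(\beta)$. That is, $x(\beta-\alpha)\le|A\cap(\alpha,\beta)|$. Sum over the components. The case of $A^-(x)$ is symmetric. ∎

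A *price system* assigns to each edge a nonnegative step function $\lambda_e(t)$ of bounded support. Its *value* is
$$\Lambda=\sum_ec(e)\int\lambda_e(t)\,dt.$$
A *job* is a set of flows. For a job $j$, let $\ell_{je}$ be the total size of its flows that use $e$. Its *cost* at time $t$ is $\pi_j(t)=\sum_e\ell_{je}\lambda_e(t)$.

The second lemma is the source of both upper bounds.

**Lemma 2.** *Fix a price system and a family of disjoint jobs, each using at most $D$ distinct edges. Suppose that some buffered schedule serves each job $j$ within $[r_j,d_j]$. Let $W_j$ be real numbers.*

*(a) Let $0<\rho<1$. Suppose that for each $j$ there is $v_j>d_j$ such that $\pi_j\ge W_j$ on a subset of $[d_j,v_j]$ of measure at least $\rho(v_j-r_j)$. Then $\sum_jW_j\le a_D\Lambda/\rho$.*

*(b) If $\pi_j\ge W_j$ almost everywhere on $[r_j,d_j]$ for each $j$, then $\sum_jW_j\le(2a_D-1)\Lambda$.*

*Proof.* (a) Fix $y>1$. Put $\eta=\rho/(y+D-1)$ and $\theta=(y-1)\eta$, so that $D\eta+\theta=\rho$. Let $A_{ez}=\{t:\lambda_e(t)>z\}$. Define raised prices
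$$\lambda_e^*(u)=\frac1\theta\int_0^\infty\int_\eta^{\eta+\theta}\mathbf 1\big[u\in A_{ez}^+(x)\big]\,dx\,dz.$$
Since $\int_0^\infty|A_{ez}|\,dz=\int\lambda_e$, Lemma 1 gives
$$\int\lambda_e^*\le\frac1\theta\ln\frac{\eta+\theta}\eta\int\lambda_e=\frac{A_D(y)}\rho\int\lambda_e.\tag{2}$$

Fix a job $j$ and let $L=v_j-r_j$. Choose $I\subseteq[d_j,v_j]$ of measure $\rho L$ on which $\pi_j\ge W_j$. For each edge $e$ of the job, let $I_e\subseteq I$ be a set of measure $\eta L$ on which $\lambda_e$ is largest, with ties broken arbitrarily. There are at most $D$ such sets. Hence some $J\subseteq I$ of measure $\theta L$ avoids all of them.

Fix an edge $e$ of the job and any $u\in[r_j,d_j]$. Let $m(z)=|A_{ez}\cap J|/L$, which lies in $[0,\theta]$. If $m(z)>0$, then $I_e\subseteq A_{ez}$, and so
$$|A_{ez}\cap[u,v_j]|\ge(\eta+m(z))L\ge(\eta+m(z))(v_j-u).$$
Thus $u\in A^+_{ez}(x)$ for all $x\in(\eta,\eta+m(z))$. It follows that
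$$\lambda_e^*(u)\ge\frac1\theta\int_0^\infty m(z)\,dz=\frac1{|J|}\int_J\lambda_e .$$

Now charge the buffered schedule $\lambda^*_e(u)$ per unit sent over $e$ at time $u$. Whenever its edges serve it within $[r_j,d_j]$, job $j$ pays at least
$$\sum_e\frac{\ell_{je}}{|J|}\int_J\lambda_e=\frac1{|J|}\int_J\pi_j\ge W_j.$$
By the capacity constraints, the total charge is at most $\sum_ec(e)\int\lambda_e^*$. Apply (2) and take the infimum over $y$.

(b) Repeat the argument with $\rho=1$, $I=[r_j,d_j]$ and $L=|I|$, and with $A^+_{ez}(x)\cup A^-_{ez}(x)$ in the definition of $\lambda_e^*$. Suppose that $A_{ez}$ has density above $x$ in $I$, and let $u\in I$. Then its density is above $x$ in $[r_j,u]$ or in $[u,d_j]$, so the lower bound on $\lambda_e^*(u)$ still holds. Both sets contain the interior of $A_{ez}$, so their union has measure at most $(2/x-1)|A_{ez}|$. The factor in (2) becomes $2A_D(y)-1$. ∎

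### 2.1 The Input Is Known in Advance

**Theorem 3.** *Suppose that every path has at most $D$ edges and that a buffered schedule completes each flow $f$ at time $d_f$.*

*(a) For every $\epsilon>0$, some circuit schedule of speed $(1+\epsilon)a_D$ completes each $f$ by time $r_f+(1+1/\epsilon)(d_f-r_f)$.*

*(b) Some circuit schedule of speed $2a_D-1$ completes each $f$ by time $d_f$.*

*Given the times $d_f$, both schedules can be computed in polynomial time.*

*Proof.*

**Reformulation.** Give each flow a window $J_f$. For (a), it is $[d_f,\ r_f+(1+1/\epsilon)(d_f-r_f)]$. For (b), it is $[r_f,d_f]$. The endpoints of the windows cut the time line into elementary intervals $I$.

**The linear program.** Let $x_{fI}\ge0$ be the fraction of $f$ sent, at constant bandwidth, during $I\subseteq J_f$. Minimize $s$ subject to
$$\sum_{I\subseteq J_f}x_{fI}=1\quad\forall f,\qquad\qquad\sum_{f:\,e\in P_f}\sigma_fx_{fI}\le s\,c(e)|I|\quad\forall e,I.$$

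**Prices.** The dual has variables $W_f$ and $\lambda_{eI}\ge0$. It maximizes $\sum_fW_f$ subject to
$$\sum_{e,I}c(e)|I|\lambda_{eI}\le1,\qquad\qquad W_f\le\sigma_f\sum_{e\in P_f}\lambda_{eI}\quad\forall f,\ I\subseteq J_f.$$
So a dual solution is a price system of value at most 1 with $\pi_f\ge W_f$ on $J_f$. Apply Lemma 2 with each flow as a job, taking $\rho=1/(1+\epsilon)$ in (a). This bounds the dual optimum, and hence $s$, as claimed. ∎

In (a), each coflow's response time also grows by a factor of at most $1+1/\epsilon$, however many flows it has. If paths are not given, the circuits can use the paths of the packet schedule, with $D$ their maximum length.

### 2.2 The Input Is Not Known in Advance

The scheduler now learns of a flow at its release time, together with its size, path, coflow and coflow weight. It is also told when the last flow of a coflow has been released.

**Theorem 4.** *Let $0<\epsilon\le1$, and suppose that each coflow uses at most $k$ distinct edges. There is a deterministic online circuit algorithm of speed $s=(1+\epsilon)a_k$ whose total weighted response time is at most $2^{O(\epsilon^{-4}\log(2/\epsilon))}$ times that of any buffered schedule.*

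Each coflow bids for bandwidth. Its main bid must not overshoot the prevailing cost by more than a factor close to 1, since overpayment translates into extra speed. The bid must also rise quickly when it is far too low. A second, small order at a much higher price distinguishes the two situations.

**Reformulation.** Let $B=\lceil20/\epsilon\rceil$ and $\delta=1/B$. We treat each coflow $j$ as one job with a single rate $y_j(t)$, and give each of its flows the bandwidth $\sigma_fy_j(t)$. The job completes when $\int y_j=1$. Define
$$\tau_j=\max\Big\{\max_{f\in j}\,(r_f-r_j),\ \max_e\ell_{je}/c(e)\Big\}.$$
For $i\ge0$, *round $i$* of job $j$ is the interval $[r_j+\tau_jB^i,\ r_j+\tau_jB^{i+1})$. Let $L_{ji}$ be its length. The job receives nothing before round 0, by which time all of its flows are known.

In round $i$, the job has a *level* $W_{ji}$, starting with $W_{j0}=\omega_j\tau_j$. Until it completes, it keeps two orders open:

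- a *main order*, with price $W_{ji}$ and rate cap $B/L_{ji}$;
- a *probe*, with price $BW_{ji}$ and rate cap $\delta^3/L_{ji}$.

The rate $y_j$ is the sum of the rates of the two orders. The probe *fails* if the integral of its rate over the round is less than $\delta^4$. At the end of the round, set
$$W_{j,i+1}=\begin{cases}BW_{ji}&\text{if the probe failed,}\\(1+\delta)W_{ji}&\text{otherwise.}\end{cases}$$

**The linear program.** Whenever the set of open orders changes, choose their rates $z_o$ to maximize $\sum_o\mathrm{price}(o)\,z_o$ subject to
$$0\le z_o\le\mathrm{cap}(o)\quad\forall o,\qquad\qquad\sum_j\ell_{je}y_j\le s\,c(e)\quad\forall e.$$

Every job completes. Indeed, after time $\max_jr_j+4B\sum_j\tau_j$, the two caps of each job sum to at most $1/\sum_j\tau_j$. All orders then fit at their caps, and a main order at its cap finishes its job within a round. This also shows that, for fixed $\epsilon$, only polynomially many programs are solved.

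**Prices.** Let $\lambda_e(t)$ be optimal dual values of the capacity constraints in the current program, and zero when no order is open. Complementary slackness gives three facts.

1. An order that is below its cap has price at most $\pi_j(t)$.
2. An order with positive rate has price at least $\pi_j(t)$.
3. $\sum_j\pi_j(t)y_j(t)=s\sum_ec(e)\lambda_e(t)$.

*Proof of Theorem 4.* Fix a buffered schedule with response times $R_j^*$. Note that $R_j^*\ge\tau_j$. Suppose that the algorithm completes job $j$ in round $n_j$, and let $W_j=W_{j,n_j}$.

We first relate levels to response times. At most $B^4$ probes of a job do not fail, since each of them delivers at least $\delta^4$. Hence
$$\omega_j\tau_jB^{n_j-B^4}\le W_j\le\omega_j\tau_jB^{n_j}.\tag{3}$$
As $R_j\le\tau_jB^{n_j+1}$, we obtain
$$\omega_jR_j\le B^{B^4+1}W_j.\tag{4}$$

Next, we bound the value of the price system. By fact 2, the main orders contribute at most $W_j$ to $\int\pi_jy_j$. The probe of round $i$ contributes at most $\delta^3BW_{ji}=\delta^2W_{ji}$. Levels grow by a factor of at least $1+\delta$ per round, so all probes together contribute at most $\delta(1+\delta)W_j$. By fact 3,
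$$s\Lambda\le(1+\delta)^2\sum_jW_j.\tag{5}$$

Call job $j$ *late* if $n_j\ge1$ and $R_j^*\le\tau_jB^{n_j-1}$. For a late job, consider round $i=n_j-1$, in which it did not complete.

- The main order was at its cap for less than a $\delta$ fraction of this round. By fact 1, $\pi_j\ge W_{ji}$ on at least a $1-\delta$ fraction of the round.
- If the probe failed, it too was at its cap for less than a $\delta$ fraction. In that case $\pi_j\ge BW_{ji}$ on at least a $1-\delta$ fraction.

Whether or not the probe failed, $\pi_j\ge W_j/(1+\delta)$ on at least a $1-\delta$ fraction of the round. The round starts no earlier than $d_j=r_j+R_j^*$ and ends at $v_j=r_j+\tau_jB^{n_j}$. Its length is $(1-\delta)(v_j-r_j)$. Lemma 2(a), with $\rho=(1-\delta)^2$, and (5) give
$$\sum_{j\text{ late}}W_j\le\frac{(1+\delta)a_k}{(1-\delta)^2}\,\Lambda\le\frac{(1+\delta)^3}{(1-\delta)^2(1+\epsilon)}\sum_jW_j\le\Big(1-\frac\epsilon3\Big)\sum_jW_j.$$
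The last step uses $(1+\delta)^3/(1-\delta)^2\le1/(1-5\delta)\le1+\epsilon/3$.

By (3), a job that is not late satisfies $W_j\le B\omega_jR_j^*$. Therefore $\sum_jW_j\le(3B/\epsilon)\sum_j\omega_jR_j^*$. With (4), the competitive ratio is at most $3B^{B^4+2}/\epsilon$. ∎

## 3 Packets below the critical speed

We now show that $a_D$ cannot be lowered. We begin with the coupling that makes Lemma 2(a) tight. It relies on the following result.

**Theorem 5** (Wang and Wang [22]). *Suppose that a probability distribution has a monotone density on its support $[\eta,\beta]$, and that its mean $\mu$ satisfies*
$$\eta+\frac{\beta-\eta}D\le\mu\le\beta-\frac{\beta-\eta}D.$$
*Then there are $D$ random variables, each with this distribution, whose sum is almost surely $D\mu$.*

The next lemma is implicit in [21]. We derive the form we need.

**Lemma 6.** *There are random variables $U_1,\dots,U_D$, each uniform on $(0,1)$, with $\sum_i1/U_i\ge Da_D$ almost surely.*

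*Proof.* The case $D=1$ is trivial. For $D=2$, take $U_2=1-U_1$.

For $D\ge3$, let $y\ge D-1$ minimize $A_D$. By (1), $\ln y=(y-1)(y+D-1)/(Dy)$. Put $\eta=1/(y+D-1)$ and $\beta=y\eta$. Then
$$\beta=1-(D-1)\eta\ge\tfrac12,\qquad Da_D=\frac1{\eta\beta}.$$
It suffices to find $\xi_1,\dots,\xi_D$ with sum at least 1, each having density $\eta\beta/\xi^2$ on $(\eta\beta,\infty)$. We then take $U_i=\eta\beta/\xi_i$. This density gives masses $(D-1)\eta$, $1-D\eta$ and $\eta$ to the ranges $(\eta\beta,\eta)$, $[\eta,\beta]$ and $(\beta,\infty)$.

Conditioned on the middle range, the density is decreasing and its mean is
$$\frac{\ln y}{1/\eta-1/\beta}=\frac1D=\eta+\frac{\beta-\eta}D.$$
With probability $1-D\eta$, use Theorem 5 to draw all the $\xi_i$ from this conditional distribution, with sum 1.

With the remaining probability $D\eta$, draw $\xi$ from the conditional distribution on the top range. Assign it to a uniformly random coordinate. Give all other coordinates the value $\xi'$ defined by
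$$\frac1{(D-1)\xi'}=\frac1{1-\beta}+\frac1\beta-\frac1\xi.$$
Since $1/\xi$ is uniform on $(0,1/\beta)$, the variable $1/\xi'$ is uniform on $(1/\eta,1/(\eta\beta))$. So $\xi'$ has the conditional distribution on the bottom range, and all marginals are correct.

It remains to check that $(D-1)\xi'\ge1-\xi$. This is clear if $\xi\ge1$. Otherwise it holds because $1/z+1/(1-z)$ increases on $[1/2,1)$. ∎

**Theorem 7.** *For every $D\ge1$ and $0<s<a_D$, there is $\alpha>0$ with the following property. For every integer $K\ge1$, there are an instance with one packet per coflow and paths of $D$ edges, and a packet schedule for it, such that in every circuit schedule of speed $s$:*

*(a) at least an $\alpha$ fraction of the flows have more than $K$ times their packet response time;*

*(b) the total weighted response time is at least $\alpha K$ times that of the packet schedule.*

*The network can be taken to be a simple acyclic graph in which each packet has only one path from its source to its destination.*

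In §3.1 we prove (a) and (b) for a network with parallel edges. The last sentence is proved in §3.2.

### 3.1 Paths Are Given

Choose $\gamma\in(0,1)$ such that
$$\alpha:=1-\frac{s}{(1-\gamma)^5a_D}>0.$$
Fix an integer $N\ge2Da_D/\gamma$. With $U_i$ from Lemma 6, let
$$X_i=\min\big\{N,\ \lceil N/(Da_DU_i)\rceil\big\}.$$
Then $\sum_iX_i\ge N$ and $X_i\ge2/\gamma$.

Define $\kappa(x)=1/(x+1)$ for $x<N$, and $\kappa(N)=1$. The probability that $X_i=x$ is at most $N/(Da_D\,x(x-1))$ for $2\le x<N$, and at most $N/(Da_D(N-1))$ for $x=N$. Only values $x\ge2/\gamma$ occur, so
$$\Pr[X_i=x]\le\frac{N\kappa(x)}{(1-\gamma)Da_D\,x}.\tag{6}$$

**A walk on sets.** Let $\varphi_0,\dots,\varphi_{q-1}$ be all the maps $[N]\to[N]$ whose image has exactly $N-1$ elements. Indices are taken modulo $q$. A step of the walk replaces a set $S\subseteq[N]$ by $\varphi^{-1}(S)$, for a uniformly random one of these maps.

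Each map hits one element twice and misses another. The size of $S$ gains 1 if the first element is in $S$, and loses 1 if the second is. So the size is a martingale with increments in $\{-1,0,1\}$, and it is eventually absorbed at $0$ or $N$. Optional stopping gives two facts.

- From size $x$, the walk never exceeds size $x$ with probability $\kappa(x)$.
- From a singleton, the walk reaches size $x$ with probability $1/x$.

Choose $h_0\ge1$ so that, for every $x\in[N]$, the walk from a singleton reaches size $x$ within $h_0$ steps with probability at least $(1-\gamma)/x$. Let $H=\lceil h_0/\gamma\rceil$ and $M=\lceil KD/\gamma\rceil$.

**Time.** The time horizon is a single *block* of depth 0, with $T$ unit steps in all. Every block consists of $M$ consecutive *periods* of equal length.

- At depth $h<H$, a period consists of $q$ blocks of depth $h+1$, with *digits* $0,\dots,q-1$.
- At depth $H$, a period consists of $Q$ unit steps, where $Q$ is a large integer chosen last.

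Let $L_h$ be the length of a period at depth $h$. A block of depth $h$ determines digits $t_1,\dots,t_h$. For a uniformly random step in any one of its periods, the remaining digits $t_{h+1},\dots,t_H$ are independent and uniform.

**The network.** The nodes are $0,1,\dots,D$. Layer $i$ has one edge from $i-1$ to $i$ for each label
$$(j,z,g_1,\dots,g_H)\in\{0,\dots,H-1\}\times[N]\times\mathbb Z_q^H.$$
There are $Z=Nq^H$ labels for each $j$. Given a label and a sequence of digits, define
$$S_j=\{z\},\qquad S_h=\varphi_{g_h+t_h}^{-1}(S_{h-1})\quad(j<h\le H).$$
These sets follow the walk if the label is fixed and the digits are random. They also follow it if the digits are fixed and the $g_h$ are random.

An edge has an *$x$-record* at a block of depth $h$ if $j<h$ and $|S_h|=x$ is larger than each of $|S_j|,\dots,|S_{h-1}|$. Fix a block of depth $h\ge h_0$, a layer, and $x\ge2$. The number of edges of this layer with an $x$-record at the block is
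$$Z\sum_{j<h}\Pr[\text{the walk first reaches size }x\text{ at step }h-j]\ \ge\ \frac{(1-\gamma)Z}x.\tag{7}$$

On each edge, *reserve* each unit step for the deepest block containing it at which the edge has a record, if there is one. By the first fact about the walk, an edge with an $x$-record at a block of depth $h$ reserves for that block at least $\kappa(x)L_h$ steps in each of its periods.

**Prices.** During a step of the horizon, let $\lambda_e=|S_H|/N$. Outside the horizon, let $\lambda_e=0$. By the martingale property, each edge has average price $1/N$. There are $DHZ$ edges, so
$$\Lambda=DHZT/N.$$

**Paths.** For each block $v$ of depth $h\in\{h_0,\dots,H\}$, define a random path $(e_1,\dots,e_D)$ as follows.

1. Draw $(X_1,\dots,X_D)$. Take sets of these sizes that cover $[N]$, and apply one uniformly random permutation of $[N]$ to all of them. Call the results $Y_1,\dots,Y_D$.
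2. For each $i$, choose the prefix $(j,z,g_1,\dots,g_h)$ of $e_i$ uniformly among those that have an $X_i$-record at $v$ with $S_h=Y_i$.
3. Choose one uniformly random suffix $(g_{h+1},\dots,g_H)$, and use it for all $D$ edges.

This distribution has two properties.

First, given $X_i=x$, the edge $e_i$ is uniform among the edges of layer $i$ with an $x$-record at $v$. Indeed, $Y_i$ is a uniform set of size $x$. The number of prefixes available in step 2 is the same for all such sets, because precomposing the last map with a permutation permutes $S_h$ and leaves the earlier sets unchanged. By (7), this number is positive.

Second, every path in the support satisfies
$$\sum_{i=1}^D\lambda_{e_i}(t)\ge1\qquad\text{at all times }t\text{ in }v.\tag{8}$$
Indeed, the edges share their suffix. So at each time in $v$, their final sets $S_H$ are the preimages of $Y_1,\dots,Y_D$ under one common map. These preimages cover $[N]$.

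**The packet schedule.** Let $\nu=(1-\gamma)^2ZDa_D/N$. Consider a block $v$ of depth $h\ge h_0$. At the start of each of its first $M-KD$ periods, release $\lfloor\nu L_h\Pr[P]\rfloor$ packets on each path $P$. Give these packets weight $1/(DL_h)$.

By (6), (7) and the first property, the number of packets of one such release that use a given edge with an $x$-record at $v$ is at most
$$\nu L_h\cdot\frac{N\kappa(x)}{(1-\gamma)Da_D\,x}\cdot\frac x{(1-\gamma)Z}=\kappa(x)L_h.$$
So the packets released in period $m$ can cross layer $i$ in period $m+i-1$, using only steps reserved for $v$. Reservations for different blocks are disjoint, so this is a feasible packet schedule. Each packet has response time at most $DL_h$. The total weighted response time is therefore at most the number $n$ of packets.

The number of paths does not depend on $Q$. For large $Q$, rounding down thus loses at most a $\gamma$ fraction of each release. At least $(1-\gamma)H$ depths are used, and at least a $1-\gamma$ fraction of the periods at each. Hence
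$$n\ge(1-\gamma)^3H\nu T=(1-\gamma)^5a_D\Lambda.$$

**Circuit schedules.** Take any circuit schedule of speed $s$, and charge it $\lambda_e(t)$ per unit sent over $e$ at time $t$. The total charge is at most $s\Lambda\le(1-\alpha)n$.

Consider a flow released for a block of depth $h$. If its response time is at most $KDL_h$, it is sent entirely inside that block, so by (8) it pays at least 1. Consequently, at least $\alpha n$ flows have response time above $KDL_h$. Each of them contributes more than $K$ to the weighted total. This proves (a) and (b).

### 3.2 Paths Are Not Given

We pass to a covering graph. Let $E$ be the edge set above and let $\Gamma=\mathbb Z_2^E$. The new nodes are the pairs $(i,\chi)$ with $\chi\in\Gamma$. For each edge $e$ of layer $i$ and each $\chi$, add an edge from $(i-1,\chi)$ to $(i,\chi+\mathbf 1_e)$.

This graph is simple and acyclic. A path from $(0,\chi)$ to $(D,\chi')$ is determined by its endpoints, since $\chi'-\chi$ lists the original edges that it uses.

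Replace each packet by $|\Gamma|$ copies, one starting at each node $(0,\chi)$ and following the lift of its path. Each lift of $e$ carries exactly one copy of each packet that used $e$. So the packet schedule and the prices both lift, and $n$ and $\Lambda$ are both multiplied by $|\Gamma|$. The argument of §3.1 applies unchanged, and no flow has a choice of route. This completes the proof of Theorem 7. ∎

## 4 Completion times

For the objective of [17], circuits need no extra speed. The bandwidths in (a) below use the idea behind the speed scaling algorithm of Bansal, Kimbrel and Pruhs [4]. The final calculation in (b) is akin to the lower bound for randomized online bidding [8].

**Theorem 8.** *(a) For every buffered schedule, some circuit schedule of speed 1 multiplies each completion time by at most $\mathbf e$.*

*(b) For every $\epsilon>0$, there is a packet instance with given paths and all release times zero on which the optimal total weighted completion time of speed-1 circuits is at least $\mathbf e-\epsilon$ times that of packets.*

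*Proof.* (a) If $f$ completes at time $d_f$, set $b_f(t)=\sigma_f/t$ on $[d_f,\mathbf e\,d_f]$. The flows using edge $e$ at time $t$ all have $d_f\le t$. Their total size is therefore at most $t\,c(e)$, so the capacity is respected.

(b) Fix $n\ge3$ and $\gamma\in(0,1)$. Then choose $M$ large, and $Q$ larger still.

**The instance.** There are coflows $j=2,\dots,n$, with weights determined by $\sum_{i\ge j}\omega_i=1/(j-1)$. Each coflow consists of $M$ *bundles*. A bundle is a set of $Q$ packets with a common path.

Create one edge for each sequence $(f_1,\dots,f_n)$ of distinct bundles in which each $f_u$ belongs to a coflow of index at least $u$. Bundle $f_u$ has *slot* $u$ on this edge. The path of a bundle visits all of its edges in nondecreasing order of slot, joined by private connecting paths.

Let $\Delta$ be the maximum path length, and let each slot last $Q+\Delta$ steps. In slot $u$, pipeline each bundle through its edges of slot $u$ and the connections that follow them. No two bundles conflict, and coflow $j$ is complete after slot $j$. Measure time in units of $Q$ steps. Then the packet schedule has cost at most
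$$(1+\Delta/Q)\sum_jj\,\omega_j\le(1+\gamma)(\ln n+3).$$

**Circuit schedules.** In these units, a bundle has size 1, and its total bandwidth is at most 1. Let $Y_u(t)$ be the $n$-th largest bandwidth among the bundles of coflows with index at least $u$. Then $Y_1\ge\dots\ge Y_n$. We can greedily choose distinct bundles $f_u$ from these coflows, with $f_u$ having bandwidth at least $Y_u(t)$. They share an edge, so $\sum_uY_u(t)\le1$.

Coflow $j$ has total bandwidth at most $n+MY_j(t)$. Hence $\int_0^{C_j}Y_j\ge1-nC_j/M$. We claim that the circuit cost is at least $(1-\gamma)\mathbf e\ln n$, and may assume that it is at most $\mathbf e\ln n$. Since $\omega_j\ge1/n^2$, this bounds $C_j$ independently of $M$. So for large $M$ the integral is at least $1-\gamma$.

Let $C_j'\le C_j$ be the first time at which the integral of $Y_j$ reaches $1-\gamma$. These times are nondecreasing in $j$. For $t<C_n'$, let $i=i(t)$ be the least index $j\ge2$ with $C'_j>t$. Set $Y_{n+1}=0$. Summation by parts and the inequality $\ln x\le x/\mathbf e$ give
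$$\sum_{j\ge i}Y_j\ln\frac j{j-1}=\sum_{m\ge i}(Y_m-Y_{m+1})\ln\frac m{i-1}\le\frac{\sum_mm(Y_m-Y_{m+1})}{\mathbf e\,(i-1)}\le\frac1{\mathbf e}\sum_{j\ge i}\omega_j.$$
Integrating over $t$ yields $(1-\gamma)\ln n\le\frac1{\mathbf e}\sum_j\omega_jC_j'$, which proves the claim. Now let $n\to\infty$ and $\gamma\to0$. ∎

## 5 Conclusion and Open Problems

We have measured what circuits lose by giving up intermediate queues. For weighted completion time, the worst-case loss is a factor of $\mathbf e$. For response times on paths of at most $D$ edges, the loss is bounded at every speed above $a_D$ and unbounded at every speed below it.

Several questions remain. We do not settle the behavior at speed exactly $a_D$. If no flow may be delayed at all, our bounds place the required speed between $a_D$ and $2a_D-1$, and its value for general $D$ is open. The ratio in Theorem 4 is independent of the network but very large, and we would like to know whether it can be made polynomial in $1/\epsilon$. The networks in Theorem 7 are also very large, so particular topologies may have lower thresholds. Finally, one can ask for the threshold when nodes have small buffers, as in the work on buffer requirements in [5, 13].
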